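# The Exact Price of Domain Invariance for Noisy Medical Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for domain-invariant models separate disease-related from hospital-related features in a noiseless image. A deployed encoder receives a noisy image, and its error depends on the hospital. We determine what an encoder can retain if its code must depend on the lesion alone. For every smooth injective decoder with full-rank Jacobian, in the limit of small Gaussian noise, we characterize all error laws that invariant encoders can attain. The information lost is $\frac12\mathbb E\log(\det\Lambda/\det G)$. Here $G$ is the error covariance at the current acquisition setting, and $\Lambda$ describes the smallest ellipsoid containing the error ellipsoids of all settings. One explicit encoder attains this value and also minimizes the expected volume of credible regions at every level. We also find the optimal ROC curve and the optimal joint loss on the label and the clinical attributes. Invariance can cost arbitrarily more than the known worst-scanner bound.

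| Method | AUC | Information lost (nats) | Excess label and attribute loss, in units of $\sigma^2/2$ |
|---|---|---|---|
| Plug-in estimate (not invariant) | 0.98 | 0 | 101 |
| Worst-scanner bound | ≤ 0.98 | ≥ 0 | ≥ 101 |
| **Optimum over invariant encoders** | **0.66** | **2.30** | **200** |

TABLE I. Limiting values for the two equally informative hospitals of Sec. IV. Each column is optimized separately.

## I. Introduction

A diagnostic model should describe a lesion in the same way wherever it was imaged. Wang et al. [1] pursue this aim with the generative model $x=f(s,a,z)+\text{noise}$. The microscopic features $s$ and macroscopic features $a$ carry the disease, and $z$ carries the hospital. They give conditions under which these blocks are identifiable. They then predict the label and the clinical attributes from one encoder of $(s,a)$ shared by all hospitals.

Their theorem concerns $f^{-1}$ after the noise has been deconvolved from the *distribution* of images. Noise cannot be deconvolved from a single image. Even when $f$ is known, the error in $(s,a)$ has a size and an orientation that depend on $z$. This leaves a question that identifiability does not answer: *how good can an encoder be if the law of its code depends only on the disease-related features?*

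Moyer and Golland [4] bound an invariant representation by the least informative scanner. That bound can be far from the truth, as Tab. I shows. Different scanners can be poor in different directions, and an invariant code must be poor in all of those directions at once.

This paper gives the exact answer for small noise. It has three parts:

1. We characterize the limiting error laws of invariant encoders, allowing any architecture, code dimension and randomization.
2. We compute the optimal mutual information and credible regions, and give one encoder that attains both.
3. We compute the optimal ROC curve and the optimal label and attribute loss. We also show that Gaussian errors, although optimal for these criteria, are not optimal for every convex loss.

## II. Related Work

**Identifiable Generative Models.** Latent variables can be identified from auxiliary variables [1], [2], or from mixture priors with piecewise affine decoders [3]. These results concern the decoder. They do not describe the code extracted from one noisy observation.

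**Limits of Invariant Representations.** Zhao et al. [5] study the trade-off caused by dependence between the target and the domain. In our model the two are independent. Besides the worst-scanner bound [4], Akdemir [6] gives a lower bound through Le Cam deficiency, using the same notion of leakage as ours. Maximizing information over common degradations of several channels is the redundancy problem of Kolchinsky [7]. Hallin et al. [8] eliminate nuisances through σ-fields that are ancillary at a given value of the parameter of interest, whereas our code must be ancillary at all values. To our knowledge, the optimal values found here are new. Their unconstrained counterparts are the convolution theorem [9], [10] and the information asymptotics of [11].

**Ideas Taken from Elsewhere.** Degrading scanners to a common resolution is established practice [12]. Enclosing ellipsoids are used in data fusion [13] and in differential privacy [14]. The chaining in Theorem A.3 is the group-privacy argument of [15]. Lemma B.4 combines John's theorem [16], [17] with the level-set method of Nicola and Tilli [18] and Kulikov [19]. The passage from a lower bound on $\Delta\log\mu$ to majorization is known (see also [20]), and we reproduce it for completeness. Proposition IV.2 uses the counting argument of [21].

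## III. Methodology

**Problem Setup & Notations.** Write $c=(s,a)$ and $v=(c,z)$. The features $c$ range over a compact box $\mathcal C\subset\mathbb R^q$. The settings $z$ range over a finite union $\mathcal Z$ of compact boxes in $\mathbb R^r$. All boxes have nonempty interior. The image is

$$X=f(C,Z)+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n).$$

The decoder $f$ is $C^1$ and injective, with injective Jacobian, on a neighbourhood of $\mathcal V=\mathcal C\times\mathcal Z$. The features $C$ have a continuous positive density $p$ on $\mathcal C$. A *domain* is a bounded, almost everywhere continuous density for $Z$. The variables $C,Z,\epsilon$ are independent.

An *encoder* is a Markov kernel, one for each $\sigma$, from $X$ to a code $T$ in a standard Borel space. Its *leakage* is

$$\delta_\sigma=\sup_{c,z,z'}\mathrm{TV}\big(\mathcal L(T\mid c,z),\ \mathcal L(T\mid c,z')\big).$$

The encoder is *invariant* if $\delta_\sigma\to0$. This is the noisy form of the requirement in [1] that the learned features be functions of the true disease-related features alone. Limits are taken as $\sigma\to0$ unless stated otherwise.

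We write $\gamma_\Sigma$ for the law or density of $N(0,\Sigma)$, $\Phi$ for the standard normal distribution function, and $\zeta$ for an independent standard normal vector.

Sec. III-A states the result and Sec. III-B describes the optimal encoder. Formal statements and proofs are in the appendices.

### A. Error Ellipsoids and Their Envelope

Let $G(c,z)$ be the upper left $q\times q$ block of $(Df^\top Df)^{-1}$. The least-squares estimate of $c$ has asymptotic covariance $\sigma^2G(c,z)$. Three objects are built from these matrices:

$$\mathcal M_c=\bigcap_{z\in\mathcal Z}\mathcal M(G(c,z)),\qquad \mathcal M(\Sigma)=\{\gamma_\Sigma*\xi:\ \xi\text{ a probability law}\},$$

$$\Lambda(c)=\arg\min\{\det\Sigma:\ \Sigma\succeq G(c,z)\ \text{for all }z\},$$

$$\|h\|_c=\max\{w^\top h:\ w^\top G(c,z)w\le1\ \text{for all }z\}.$$

The unit ball of $\|\cdot\|_c$ is the convex hull of the error ellipsoids $\{h:h^\top G(c,z)^{-1}h\le1\}$. The matrix $\Lambda(c)$ describes the smallest ellipsoid around that hull. We call it the *Löwner matrix* of the family.

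**Theorem III.1 (Informal).** *The rescaled error laws of invariant encoders are exactly the members of $\mathcal M_c$. The least information lost by an invariant encoder tends to*

$$\frac12\,\mathbb E\log\frac{\det\Lambda(C)}{\det G(C,Z)}.\tag{1}$$

*The best invariant AUC for distinguishing $c$ from $c+\sigma h$ tends to $\Phi(\|h\|_c/\sqrt2)$.*

*Remark 1.* In a domain with positive density, (1) vanishes exactly when $G$ does not depend on $z$. Otherwise the loss persists as the noise tends to zero. Recovering it requires dividing the noise variance by $\exp\big(\frac1q\mathbb E\log(\det\Lambda/\det G)\big)$.

### B. Noise-Completing Encoder

Let $\hat v=(\hat c,\hat z)$ be the least-squares estimate, and let $\bar v=(\bar c,\bar z)$ be its nearest point in $\mathcal V$. Define

$$T^\star=\hat c+\sigma\big(\Lambda(\bar c)-G(\bar v)+\eta_\sigma I\big)^{1/2}\zeta,\tag{2}$$

where $\eta_\sigma\to0$ slowly enough.

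This has the form of a variational encoder, but its variance head plays the opposite role. Sampling from the posterior adds a second copy of $G(c,z)$, so the error still depends on $z$. The encoder (2) adds only what is missing from the common envelope.

## IV. Case Study

**Setting.** Take one box of settings for each hospital $i$, with the boxes disjoint. On box $i$ put $f(c,z)=(G_i^{-1/2}c,z)$, so that $G(c,z)=G_i$. All values below follow from the theorems.

### A. Results

**Information.** For two hospitals, let $\kappa_j$ be the eigenvalues of $G_1^{-1}G_2$. Choose coordinates with $G_1=I$ and $G_2$ diagonal. Uniqueness and sign symmetry give $\Lambda=\mathrm{diag}(\max(1,\kappa_j))$. Hospital 1 therefore loses $\frac12\sum_j(\log\kappa_j)_+$. The worst-scanner bound gives only $(\frac12\sum_j\log\kappa_j)_+$.

**Diagnosis.** Take $G_1=\mathrm{diag}(M^2,1)$, $G_2=\mathrm{diag}(1,M^2)$ and $h=(3,3)$. In both hospitals the plug-in estimate has detectability index $(h^\top G_i^{-1}h)^{1/2}>3$. However, $\|h\|_c=6/\sqrt{M^2+1}$, so the best invariant AUC tends to $1/2$ as $M$ grows. Tab. I uses $M=10$.

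**Attributes.** Let the label and one attribute have unit Fisher information along $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ respectively. For $M=10$, either task alone has excess loss $50.5$ in the units of Tab. I, with or without invariance. One invariant code serving both tasks has total excess loss at least $200$.

### B. Ablation Study

**Gaussian errors.** Without invariance, Anderson's lemma makes the Gaussian error law optimal for every symmetric convex loss [10]. This fails under invariance.

**Proposition IV.1.** *Let $q=4$ and $G_i=\frac12(I+e_ie_i^\top)$ for $i=1,\dots,4$. The loss $\ell(h)=|h|^4+h_1h_2h_3h_4$ is even and convex. Every Gaussian law in $\mathcal M_c$ has risk at least $24$, and some law in $\mathcal M_c$ has risk below $24$.*

**Number of hospitals.** An envelope fitted on training hospitals can be used for noise completion at a new hospital whenever it dominates the new error covariances.

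**Proposition IV.2.** *Let $\mathcal Z_1,\dots,\mathcal Z_{m+1}$ be exchangeable random nonempty compact subsets of $\mathcal Z$. Let $\Lambda_m(c)$ be the Löwner matrix over the first $m$. For each $c$, with probability at least $1-\frac{q(q+1)}{2(m+1)}$, we have $G(c,z)\preceq\Lambda_m(c)$ for all $z\in\mathcal Z_{m+1}$.*

**Notion of invariance.** Our bounds concern invariance for each lesion across all settings. Matching only class-conditional code distributions, or only average losses, is a weaker requirement and is not subject to them.

## V. Conclusion

Identifying the decoder does not make an encoder invariant. For small Gaussian noise, the remaining cost is determined by the error ellipsoids of the acquisition settings, and noise completion attains it. The lower bounds hold however the encoder is trained, while the constructions assume a known decoder. We have not determined the optimum at fixed noise or fixed positive leakage, or for non-Gaussian noise.

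## Appendix A: Formal Description of Theorem III.1

Each statement holds in every domain.

**Theorem A.1 (Attainable errors).** *Let $(\mu_c)$ be a measurable family of probability laws on $\mathbb R^q$. The following are equivalent.*

1. *For some invariant encoder and estimator $\tilde c_\sigma(T)$, the law of $(C,(\tilde c_\sigma-C)/\sigma)$ converges to $p(c)\,dc\,\mu_c(dh)$ along a sequence $\sigma\to0$.*
2. *$\mu_c\in\mathcal M_c$ for almost every $c$.*

For a density $\mu$ and $\lambda>0$, put $\Psi_\lambda(\mu)=\int(\mu-\lambda)_+$.

**Theorem A.2 (Price of invariance).** *For every invariant encoder, every choice of measurable regions $S_\sigma(T)\subset\mathbb R^q$ and every $\lambda>0$,*

$$\limsup\Big[\mathbb P(C\in S_\sigma)-\lambda\sigma^{-q}\,\mathbb E\,\mathrm{vol}(S_\sigma)\Big]\le\mathbb E\,\Psi_\lambda(\gamma_{\Lambda(C)}),\tag{3}$$

$$\liminf\big[I(C;X)-I(C;T)\big]\ge\frac12\,\mathbb E\log\frac{\det\Lambda(C)}{\det G(C,Z)}.\tag{4}$$

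*The encoder (2) is invariant and attains (4) as a limit. With suitable regions it attains (3) as a limit for every $\lambda$.*

**Theorem A.3 (Diagnosis).** *Fix an interior point $c$ and $h\ne0$. Consider tests of $c$ against $c+\sigma h$ based on an invariant code. If the false positive rate tends to $\alpha$, the upper limit of the sensitivity is at most $\Phi(\Phi^{-1}(\alpha)+\|h\|_c)$. One invariant encoder attains this for all $\alpha$. The optimal limiting AUC is therefore $\Phi(\|h\|_c/\sqrt2)$.*

Let the label and attributes be binary variables that depend on the other variables only through $C$, with success probabilities $g_j(C)$. Assume each $g_j$ is $C^1$ and Lipschitz on $\mathbb R^q$, with values in a compact subset of $(0,1)$. Put

$$W=\sum_j\frac{\nabla g_j\nabla g_j^\top}{g_j(1-g_j)},\qquad \tau(c)=\inf\{\operatorname{tr}(W(c)\Sigma):\ \Sigma\succeq G(c,z)\ \text{for all }z\}.$$

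Predictors $\hat g_j(T)$ have excess cross-entropy $\mathcal E_\sigma=\mathbb E\sum_j\mathrm{kl}(g_j(C)\,\|\,\hat g_j(T))$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

**Theorem A.4 (Label and attributes).** *The infimum of $\liminf\sigma^{-2}\mathcal E_\sigma$ over invariant encoders and predictors is $\frac12\mathbb E\,\tau(C)$. The plug-in predictors $g_j(\hat c)$ give the limit $\frac12\mathbb E\operatorname{tr}(WG)$. Moreover,*

$$\max_z\operatorname{tr}(WG)\le\tau\le\operatorname{rank}(W)\max_z\operatorname{tr}(WG).$$

## Appendix B: Proofs

Throughout, $K$ denotes constants independent of $\sigma\le1$, and distances between laws are in total variation. We extend $G$ and $\Lambda$ to all $c\in\mathbb R^q$ through the nearest point of $\mathcal C$. The conditional density of $C/\sigma$ given $U$ is written $\pi_U$.

The set $\mathcal M(\Sigma)$ is closed under mixtures, translations and reflection, and it shrinks as $\Sigma$ grows. We use two further facts.

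**(F)** *If $\Sigma_k\to\Sigma\succ0$ and $\gamma_{\Sigma_k}*\xi_k\to\mu$ weakly, then $\mu\in\mathcal M(\Sigma)$ and the convergence holds in total variation.* Indeed, $\xi_k$ converges weakly by Lévy's continuity theorem. The densities then converge pointwise, and Scheffé's lemma applies.

**(J)** *A compact family of positive definite matrices has a unique Löwner matrix. If that matrix is $I$, there are at most $q(q+1)/2$ members $G_i$, unit vectors $u_i$ and weights $w_i>0$ such that*

$$u_i^\top G_i^{-1}u_i=1,\qquad\sum_iw_iu_iu_i^\top=I.$$

*These members alone also have Löwner matrix $I$.* This is John's theorem and its converse [16], [17], applied to the convex hull of the ellipsoids. Contact points are extreme points of the hull, so each lies on one of the ellipsoids. Uniqueness and compactness also show that $\Lambda(c)$ is continuous.

### A. Four Lemmas

**Lemma B.1 (Standard asymptotics).**

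1. *If the true value is $v\in\mathcal V$, then $|\hat v-v|\le K\sigma|\epsilon|$. If the true values $v_\sigma$ tend to $v$, then $(\hat c-c_\sigma)/\sigma$ converges in law to $\gamma_{G(v)}$.*
2. *Almost surely, $\pi_X$ is within $o(1)$ of a translate of $\gamma_{G(C,Z)}$.*
3. *$\mathbb E\int\pi_X^2\le K$.*

*Proof.* Define $\hat v$ as a measurable minimizer of $|X-f(\cdot)|$ over a compact neighbourhood of $\mathcal V$ on which $f$ is bi-Lipschitz. Then $|f(\hat v)-f(v)|\le2\sigma|\epsilon|$, which gives the first bound. With $D=Df(v)$, the normal equations give $(\hat v-v_\sigma)/\sigma\to(D^\top D)^{-1}D^\top\epsilon$ for each fixed $\epsilon$. This proves part 1.

Let $\varpi$ be the density of $(C,Z)$. Fix $\epsilon$ and a continuity point $v$ with $\varpi(v)>0$. In the local coordinate $k$, the posterior is proportional to

$$\varpi(v+\sigma k)\exp\Big(-\tfrac12\big|\epsilon-\sigma^{-1}(f(v+\sigma k)-f(v))\big|^2\Big).$$

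This converges pointwise to $\varpi(v)e^{-|\epsilon-Dk|^2/2}$ and is dominated by $K\exp(-\frac12(|k|/K-|\epsilon|)_+^2)$. Normalizing and integrating out the $z$-coordinates proves part 2.

For part 3, write

$$\mathbb E\int\pi_X^2=\sigma^q\iint \frac{p(c)^2\,p(x|c)^2}{p(x)}\,dx\,dc.$$

The marginal $p(x)$ is at least $\sigma^q/K$ times the average of $p(x|c')$ over $c'\in\mathcal C$ with $|c'-c|\le\sigma$. By joint convexity of $(a,b)\mapsto a^2/b$, the display is at most

$$K\sup_{z,\ |c-c'|\le\sigma}\exp\big(|f(c,z)-f(c',z)|^2/\sigma^2\big),$$

which is bounded. ∎

**Lemma B.2 (Noise completion).** *Let $H$ have full row rank. Let $c\mapsto\mu_c$ be weakly continuous, with $\mu_c=\gamma_{HG(v)H^\top}*\xi_v$ for every $v=(c,z)\in\mathcal V$. Draw $\Xi\sim\xi_{\bar v}$ and put $T=H\hat c+\sigma(\Xi+\sqrt{\eta_\sigma}\,\zeta)$. If $\eta_\sigma\to0$ slowly enough, then*

$$\sup_{v\in\mathcal V}\mathrm{TV}\big(\mathcal L((T-Hc)/\sigma\mid v),\ \mu_c\big)\to0.$$

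*In particular, $T$ is invariant.*

*Proof.* First fix $\eta>0$. The map $v\mapsto\xi_v$ is weakly continuous by Lévy's theorem. Hence $v\mapsto\xi_v*\gamma_{\eta I}$ is continuous in total variation by (F).

Take $v_\sigma\to v$. Since $\bar v\to v$ in probability, replacing $\xi_{\bar v}$ by $\xi_v$ changes the law of $(T-Hc_\sigma)/\sigma$ by $o(1)$. The new law lies in $\mathcal M(\eta I)$ and converges weakly to $\mu_c*\gamma_{\eta I}$ by Lemma B.1. By (F) it converges in total variation, and so does $\mu_{c_\sigma}*\gamma_{\eta I}$. Compactness of $\mathcal V$ makes the approximation uniform.

All the $\mu_c$ share a nondegenerate Gaussian factor, so $\mu_c*\gamma_{\eta I}\to\mu_c$ uniformly as $\eta\to0$. A diagonal choice of $\eta_\sigma$ finishes the proof. ∎

**Lemma B.3 (Posteriors of invariant codes).** *Fix an invariant encoder, a domain and $t\in(0,1)$. For a sufficiently large constant $L$, put $B=C+\sigma L\zeta$. Let $\rho_\sigma$ be the conditional density of $(C-B)/\sigma$ given $(T,B)$.*

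1. *For every $z_0\in\mathcal Z$, $\ \mathbb E\operatorname{dist}\big(\rho_\sigma,\mathcal M(tG(B,z_0))\big)\to0$.*
2. *Every sequence $\sigma\to0$ has a subsequence along which, on a suitable probability space, $(B,\rho_\sigma)\to(C,\rho)$ almost surely in $\mathbb R^q\times L^1$. Almost surely $\rho$ has finite second moments and lies in $\mathcal M(tG(C,z))$ for all $z$.*

*Proof.* The pair $(X,B/L)$ is an image generated by the decoder $(f(c,z),c/L)$. Since $G^{-1}$ is a Schur complement of $Df^\top Df$, this decoder has error matrix $G_L=(G^{-1}+L^{-2}I)^{-1}$. Choose $L$ so that $G_L\succ tG$ on $\mathcal V$.

There is a box $U\subset\mathcal Z$ containing $z_0$ such that $G_L(c,z)\succeq tG(b,z_0)$ whenever $z\in U$ and $b$ is close enough to $c$. Work first in the domain that is uniform on $U$. By Lemma B.1, the posterior given $(X,B)$ has expected distance $o(1)$ from $\mathcal M(tG(B,z_0))$. The posterior given $(T,B)$ is its conditional expectation, because $T$ is generated from $X$ alone. Distance to a convex set is convex, so part 1 holds in this domain.

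In any other domain, the joint law of $(C,T,B)$ differs by at most $\delta_\sigma$. The two posteriors then differ by at most $2\delta_\sigma$ in expectation. The expected distance in part 1 therefore changes by at most $3\delta_\sigma$. This proves part 1.

For part 2, note that $\mathbb E\int|h|^2\rho_\sigma(h)\,dh=qL^2$. Thus the pairs $(B,\rho_\sigma)$ are tight for the weak topology. The theorems of Prokhorov and Skorokhod give an almost surely convergent subsequence. Pass to a further subsequence on which the distances in part 1 tend to zero almost surely, for a countable dense set of $z_0$.

Now (F) gives convergence in $L^1$ and the claimed membership for these $z_0$. A second use of (F) extends the membership to all $z$. Fatou's lemma bounds the second moments. ∎

**Lemma B.4 (Concentration).** *Let a compact family of positive definite matrices have Löwner matrix $\Lambda$. If $\mu\in\mathcal M(G)$ for every member $G$, then $\Psi_\lambda(\mu)\le\Psi_\lambda(\gamma_\Lambda)$ for all $\lambda>0$.*

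*Proof.* After a linear change of variables, $\Lambda=I$. The density $\mu$ is smooth and positive, and it vanishes at infinity. For each member $G$, the function $\log\mu(h)+\frac12h^\top G^{-1}h$ is the logarithm of a Laplace transform, so it is convex. By (J),

$$\Delta\log\mu=\sum_iw_i\,u_i^\top(\nabla^2\log\mu)u_i\ge-\sum_iw_i=-q.$$

Write $m(y)=\mathrm{vol}\{\mu>y\}=\omega R(y)^q$, where $\omega$ is the volume of the unit ball. For almost every $y\in(0,\max\mu)$, Sard's theorem, the divergence theorem and the coarea formula give

$$\int_{\mu=y}|\nabla\mu|=-y\int_{\mu>y}\Delta\log\mu\le qy\,m(y),\qquad\int_{\mu=y}\frac1{|\nabla\mu|}\le-m'(y).$$

By Cauchy–Schwarz and the isoperimetric inequality, $(q\omega R^{q-1})^2\le-qy\,mm'$. This says that $-RR'\ge1/y$. Since $R$ is monotone, $ye^{R(y)^2/2}$ is nonincreasing on $(0,\max\mu)$.

Let $m_0$ be the corresponding volume function of $\gamma_I$. We have $m(y)>m_0(y)$ exactly when $y<\max\mu$ and $ye^{R(y)^2/2}>(2\pi)^{-q/2}$. So $m-m_0$ is positive on an initial interval, possibly empty, and nonpositive afterwards. Both $m$ and $m_0$ integrate to $1$. Hence

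$$\Psi_\lambda(\mu)=\int_\lambda^\infty m\le\int_\lambda^\infty m_0=\Psi_\lambda(\gamma_I).\qquad∎$$

### B. Proof of Theorem A.1

Assume statement 1. Fix $t<1$, a setting $z$, a cube $Q\subset\mathcal C$, and $\Sigma\succ0$ with $\Sigma\preceq tG(c,z)$ for all $c\in Q$. Given $B\in Q$, the law of $(\tilde c_\sigma-C)/\sigma$ is a mixture of reflected translates of $\rho_\sigma$. By Lemma B.3 it is within $o(1)$ of $\mathcal M(\Sigma)$. Its weak limit is the $p$-weighted average of $\mu_c$ over $Q$, which therefore lies in $\mathcal M(\Sigma)$.

For almost every $c$, these averages converge weakly to $\mu_c$ as dyadic cubes shrink to $c$. At such a point we may take $\Sigma=t^2G(c,z)$, for any $t$ and $z$. Applying (F) and letting $t\to1$ gives statement 2.

Conversely, assume statement 2 and let $\eta>0$. Choose $\varrho\le\eta$ such that $G(c',z)+\eta I\succeq G(c,z)$ whenever $|c'-c|\le\varrho$. Average $\mu_{c'}$ over these $c'\in\mathcal C$, and convolve with $\gamma_{\eta I}$. The resulting family is continuous in $c$ and lies in $\mathcal M_c$. It converges weakly to $\mu_c$ for almost every $c$ as $\eta\to0$. Apply Lemma B.2 with $H=I$ and diagonalize. ∎

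### C. Proof of Theorem A.2

*Regions.* The bracket in (3) is at most $\mathbb E\Psi_\lambda(\pi_T)$. The functional $\Psi_\lambda$ is convex, translation invariant, bounded and continuous in $L^1$. Lemmas B.3 and B.4 therefore give

$$\limsup\mathbb E\Psi_\lambda(\pi_T)\le\limsup\mathbb E\Psi_\lambda(\rho_\sigma)\le\mathbb E\Psi_\lambda(\gamma_{t\Lambda(C)}).$$

Letting $t\to1$ proves (3).

*Information.* Put $J(U)=\mathbb E\int\pi_U\log\pi_U$, so that $I(C;X)-I(C;T)=J(X)-J(T)$. The elementary identity

$$y\log y=y+\int_1^\infty(y-\lambda)_+\frac{d\lambda}\lambda-\int_0^1\min(y,\lambda)\frac{d\lambda}\lambda$$

gives

$$J(T)=1+\int_1^\infty\mathbb E\Psi_\lambda(\pi_T)\frac{d\lambda}\lambda-\int_0^1\big(1-\mathbb E\Psi_\lambda(\pi_T)\big)\frac{d\lambda}\lambda.$$

Since $(y-\lambda)_+\le y^2/(4\lambda)$, Jensen's inequality and Lemma B.1 give $\mathbb E\Psi_\lambda(\pi_T)\le K/\lambda$. Apply the reverse Fatou lemma to the first integral and Fatou's lemma to the second. This yields

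$$\limsup J(T)\le-\tfrac12\mathbb E\log\det(2\pi e\Lambda(C)).\tag{5}$$

By part 2 of Lemma B.1, the same argument gives $\limsup J(X)\le-\frac12\mathbb E\log\det(2\pi eG)$. In the other direction, Gibbs' inequality gives

$$J(X)\ge\mathbb E\log\gamma_{G(\bar v)}\big((C-\hat c)/\sigma\big).$$

The right side tends to $-\frac12\mathbb E\log\det(2\pi eG)$ by part 1 of that lemma. So $J(X)$ converges to this value, and (4) follows.

*Attainment.* Lemma B.2 with $H=I$ and $\mu_c=\gamma_{\Lambda(c)}$ shows that $T^\star$ is invariant. It also shows that $(T^\star-C)/\sigma$ has limiting law $\gamma_{\Lambda(C)}$. Hence the regions

$$\{c':\ \gamma_{\Lambda(T^\star)}((c'-T^\star)/\sigma)>\lambda\}$$

attain (3). Gibbs' inequality gives $J(T^\star)\ge\mathbb E\log\gamma_{\Lambda(T^\star)}((C-T^\star)/\sigma)$. The rescaled error has bounded fourth moments, so this lower bound converges to the right side of (5). ∎

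### D. Proof of Theorem A.3

Let $\beta(v)$ be the probability of a positive test at $v$. Put $F_b(\alpha)=\Phi(\Phi^{-1}(\alpha)+b)$. This function is increasing and jointly continuous for $\alpha\in[0,1]$, and $F_b\circ F_{b'}=F_{b+b'}$. The Neyman–Pearson lemma gives

$$\beta(v')\le F_{|f(v')-f(v)|/\sigma}(\beta(v)).\tag{6}$$

The vector $h/\|h\|_c$ lies in the convex hull of the error ellipsoids. So there is a finite decomposition $h=\sum_ih_i$, with settings $z_i$, such that

$$\sum_ib_i\le\|h\|_c,\qquad b_i=(h_i^\top G(c,z_i)^{-1}h_i)^{1/2}.$$

By the Schur complement formula, there is $k_i\in\mathbb R^r$ with $|Df(c,z_i)(h_i,k_i)|=b_i$. Choose $z_i^\sigma\to z_i$ so that both $z_i^\sigma$ and $z_i^\sigma+\sigma k_i$ lie in $\mathcal Z$. With $c^i=c+\sigma(h_1+\dots+h_i)$, inequality (6) gives

$$\beta(c^i,z_i^\sigma+\sigma k_i)\le F_{b_i+o(1)}\big(\beta(c^{i-1},z_i^\sigma)\big).$$

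Changing the setting at fixed features, or averaging it over a domain, changes $\beta$ by at most $\delta_\sigma$. Composing the finitely many inequalities proves the bound.

For attainment, let $w$ be a maximizer in the definition of $\|h\|_c$. Apply Lemma B.2 with $H=w^\top$ and $\mu_{c'}=N(0,\max_zw^\top G(c',z)w)$. Under the two hypotheses, $(T-w^\top c)/\sigma$ converges to $N(0,1)$ and $N(\|h\|_c,1)$. Integrating the ROC curve gives the AUC. ∎

### E. Proof of Theorem A.4

We first show that

$$\tau=\min\{\operatorname{tr}Y:\ Y\succeq W^{1/2}G(c,z)W^{1/2}\ \text{for all }z\}.$$

For $W\succ0$ this is a change of variables. For singular $W$, replace $W$ by $W+\eta I$ and let $\eta\downarrow0$. The left side converges by interchanging infima, and the right side is continuous in its constraint matrices. In particular, $\tau$ is continuous. The lower bound on $\tau$ is immediate. The upper bound follows by taking $Y$ to be a multiple of the projection onto the range of $W$.

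*Lower bound on the loss.* Conditioning on $(T,B)$ gives

$$\sigma^{-2}\mathcal E_\sigma\ge\mathbb E\inf_b\ \sigma^{-2}\int\sum_j\mathrm{kl}\big(g_j(B+\sigma h)\,\|\,g_j(B)+\sigma b_j\big)\rho_\sigma(h)\,dh.$$

Work along a subsequence from Lemma B.3 and fix an outcome. If near-minimizers $b$ tend to infinity, so does the normalized integral, by Pinsker's inequality. Along any subsequence on which they converge, Taylor expansion and Fatou's lemma bound its lower limit by

$$\frac12\int\sum_j\frac{(\nabla g_j(C)^\top h-b_j)^2}{g_j(C)(1-g_j(C))}\,\rho(h)\,dh\ \ge\ \frac12\operatorname{tr}\big(W(C)\operatorname{Cov}\rho\big).$$

Covariances add under convolution, so $\operatorname{Cov}\rho\succeq tG(C,z)$ for all $z$. The last expression is therefore at least $t\,\tau(C)/2$. Apply Fatou's lemma to the outer expectation and let $t\to1$.

*Attainment.* Fix $\eta>0$. At each $c$, choose $\Sigma\succ G(c,z)$ for all $z$ with $\operatorname{tr}(W\Sigma)<\tau+\eta$. Both conditions persist near $c$ and are convex in $\Sigma$. A partition of unity therefore gives a continuous choice $\Sigma(c)$.

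Use Lemma B.2 with $\mu_c=\gamma_{\Sigma(c)}$, and predict $g_j(T)$. Each divergence is at most $K|T-C|^2$, and the rescaled error has bounded fourth moments. Taylor expansion then gives $\sigma^{-2}\mathcal E_\sigma\to\frac12\mathbb E\operatorname{tr}(W\Sigma)$. The same calculation with $\hat c$ gives the plug-in value. ∎

### F. Proof of Proposition IV.1

The Hessian of $|h|^4$ is at least $4|h|^2I$, and the Hessian of $h_1h_2h_3h_4$ has norm at most $|h|^2$. So $\ell$ is convex, and centring a Gaussian law does not increase its risk.

A Gaussian law in $\mathcal M_c$ has $\Sigma_{ii}\ge1$ for every $i$. Its centred risk is

$$(\operatorname{tr}\Sigma)^2+2\|\Sigma\|_F^2+\Sigma_{12}\Sigma_{34}+\Sigma_{13}\Sigma_{24}+\Sigma_{14}\Sigma_{23}\ge24.$$

For small $t>0$, put $u=t^{3/2}$ and

$$\mu=(1-t^2)(1-t\,\partial_1\partial_2\partial_3\partial_4)\gamma_{(1+u)I}+t^2\gamma_{3I}.$$

This function has integral one. Integration by parts gives

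$$\int\ell\mu=(1-t^2)\big(24(1+u)^2-t\big)+216t^2<24.$$

By symmetry, it remains to show that $\mu\in\mathcal M(G_1)$. We have $\mu=\gamma_{G_1}*\xi$, where $\xi$ is obtained by subtracting $G_1$ from both covariance matrices above. We must check that $\xi\ge0$.

Put $y_1=h_1/\sqrt u$ and $y_j=h_j/\sqrt{1/2+u}$ for $j\ge2$. The first term of $\xi(h)$ equals

$$a_t\,t^{-3/4}e^{-|y|^2/2}\big(1-b_t\,t^{1/4}y_1y_2y_3y_4\big),$$

with $a_t$ and $b_t$ positive and bounded. It is negative only where $|y|\ge t^{-1/16}/K$, and there its magnitude is at most $Kt^{-1/2}|y|^4e^{-|y|^2/2}$. The second term of $\xi$ is at least $t^2e^{-|y|^2/4}/K$, because $|h|\le|y|$. For small $t$ the second term dominates throughout that region, so $\xi\ge0$. ∎

### G. Proof of Proposition IV.2

By (J), at most $q(q+1)/2$ hospitals already determine the Löwner matrix of all $m+1$. Removing any other hospital leaves that matrix unchanged. So at most $q(q+1)/2$ hospitals fail to be dominated by the Löwner matrix of the remaining $m$. By exchangeability, the last hospital is among them with probability at most $\frac{q(q+1)}{2(m+1)}$. ∎
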